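# A Short Convergence Proof for the Decomposition Algorithm for the Sparse Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The decomposition algorithm of Yuan, Shen and Zheng treats the sparse generalized eigenvalue problem by solving proximal subproblems on small working sets. We derive its convergence guarantees by summing a single identity, with no martingale theorem and no subsequence argument. The original theorem cannot be proved exactly as printed, because part of it is false. We prove its random part, with stationarity defined through the proximal subproblem, and its claim that the steps vanish under swapping. We refute its stationarity claim for the swapping strategy and prove that claim for an amended strategy. Small examples justify each correction.

## 1. Introduction

We study the sparse generalized eigenvalue problem

$$
\min_{x\in\Omega} f(x)\triangleq\frac{x^TAx}{g(x)},\qquad g(x)\triangleq x^TCx,\qquad \Omega\triangleq\{x\in\mathbb R^n: 1\le\|x\|_0\le s\}, \tag{1}
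$$

where $A$ is symmetric, $C$ is positive definite, and $\|x\|_0$ is the number of nonzero entries of $x$.

The work of [10] solves (1) by changing $k$ coordinates at a time. Its main result, Theorem 2 there, assumes globally solved subproblems, bounded iterates, and $g(x^t)\ge\sigma>0$. It makes two claims.

- With random working sets, $\mathbb E\|x^{t+1}-x^t\|\to0$ and block-$k$ stationarity is reached in expectation. In the proof, this means that a residual $\mathcal M(x^t)$ vanishes, with best expected value $O(1/T)$ over $T$ iterations.
- With working sets chosen by swapping, $\|x^{t+1}-x^t\|\to0$ and the algorithm converges to a block-2 stationary point.

The proof combines a sufficient decrease lemma, the Robbins–Siegmund theorem [5], and a separate argument for swapping. It has three defects. **(i)** It uses the lower bound on $g(x^t)$ where an upper bound is needed. **(ii)** It identifies the proximal update with an unpenalized block minimizer. **(iii)** It infers stationarity on all pairs of coordinates from stalling on the selected pairs.

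Related analyses also begin by summing decreases. The work of [11] does so for convex objectives and then argues stationarity by contradiction. The work of [9] treats single-coordinate fractional updates; it bounds the denominator from above and includes the proximal term in its definition of stationarity. The work of [4], building on [3], selects the block with the best surrogate value and analyzes limit points. Closest to our argument, the recent work of [8] sums the model decreases of random blocks, then passes to the unselected blocks by a conditional Borel–Cantelli lemma.

The settings of [4, 8, 9] have separable constraints, whereas $\Omega$ couples the blocks. We borrow from them the idea of measuring progress by the value of the subproblem. For the present algorithm, this reduces the proof to a sum and an average.

**Contributions:** **(i)** We give a short proof of the corrected convergence theorem (see Section 5 and Appendix A). **(ii)** We show that the uncorrected statements fail (see Section 6). **(iii)** We add two results that the main proof does not use: a short proof of the other theorem of [10] (see Section 4), and convergence of the whole sequence of iterates (see Proposition 1).

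**Notation:** $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$-th unit vector, and $A_{SS}$ is a principal submatrix. We write $f^*\triangleq\min_\Omega f$, which is finite because $C\succ0$, and $\Delta\triangleq f(x^0)-f^*$.

## 2. The Decomposition Algorithm

Fix $\theta>0$. For $x\in\Omega$ and $B\subseteq\{1,\dots,n\}$, let

$$
F(y,x)\triangleq f(y)+\frac{\theta\|y-x\|^2}{g(y)},\qquad \Omega_B(x)\triangleq\{y\in\Omega: y_i=x_i\text{ for all }i\notin B\}.
$$

Let $\mathcal P(B,x)$ be the minimizer of $F(\cdot,x)$ over $\Omega_B(x)$ returned by the solver, with ties broken by any fixed rule.

**Definition 1.** (Block Gap and Block-$k$ Stationarity) **(i)** The gap of a block and the largest gap are

$$
G_B(x)\triangleq f(x)-\inf_{y\in\Omega_B(x)}F(y,x),\qquad \mathcal G_k(x)\triangleq\max_{|B|=k}G_B(x).
$$

A point $x$ is *block-$k$ stationary* if $\mathcal G_k(x)=0$. It is *block-$k$ optimal* if this holds with $\theta$ replaced by $0$. **(ii)** The residual is

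$$
\mathcal M(x)\triangleq\binom nk^{-1}\sum_{|B|=k}\|\mathcal P(B,x)-x\|^2 .
$$

> **Algorithm 1** (from [10]). Choose $x^0\in\Omega$. For $t=0,1,\dots$:
>
> **(S1)** Select a working set $B^t$ of size $k$.
>
> **(S2)** Set $x^{t+1}=\mathcal P(B^t,x^t)$.

**Remarks.** **(i)** We have $G_B(x)\ge0$ because $F(x,x)=f(x)$. The gap is nondecreasing in $B$ and is unchanged when $x$ is rescaled. **(ii)** The work of [10] defines only block-$k$ optimality, and writes $\mathcal M$ with unpenalized minimizers. Its proof, however, computes $\mathcal M$ as the mean squared step of the algorithm, which is the quantity above. With the unpenalized notion, both stationarity claims are false (Example 1).

## 3. Finding the Working Set

The first two strategies below come from [10].

• **Random Strategy.** Draw $B^t$ uniformly from the sets of size $k$, independently of the past.

• **Swapping Strategy.** For $x_i^t\ne0$ and $x_j^t=0$, score the pair $(i,j)$ by
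$$D_{i,j}=\inf_\beta f(x^t-x_i^te_i+\beta e_j)-f(x^t).$$
Form $B^t$ by greedily taking $k/2$ disjoint pairs of lowest score. (The displayed formula in [10] interchanges $i$ and $j$. We follow its verbal description. Examples 1 and 3 apply to either version.)

• **Amended Swapping Strategy.** For $k\ge2$, put in $B^t$ a pair $B$ that maximizes $G_B(x^t)$ over all pairs. Choose the other $k-2$ indices by any rule.

The amendment is the maximum improvement rule of [3, 4], applied to pairs. It includes the proximal term in the score and also examines pairs that are not swaps. Examples 2 and 3 show that neither change suffices alone.

## 4. Solving the Subproblem

Once a support is fixed, Step (S2) minimizes a ratio

$$
\mathcal L(y)=\frac{u(y)}{q(y)}=\frac{\frac12y^TQy+p^Ty+w}{\frac12y^TRy+c^Ty+v},\qquad R\succ0 .
$$

Theorem 1 of [10] describes its minimizer through $\mathcal J(\alpha)\triangleq\inf_y\,[u(y)-\alpha q(y)]$. Homogenization, a standard device for such ratios [2], proves that theorem and shows that its lower bound is an equality. Define

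$$
O=R^{-1/2}QR^{-1/2},\qquad b=R^{-1/2}(p-QR^{-1}c),\qquad \gamma=2v-c^TR^{-1}c,
$$
$$
\delta=c^TR^{-1}QR^{-1}c-2c^TR^{-1}p+2w,\qquad Z=\begin{pmatrix}O&b/\sqrt\gamma\\ b^T/\sqrt\gamma&\delta/\gamma\end{pmatrix}.
$$

**Theorem 1.** *Suppose that $q>0$ everywhere and that the set of minimizers of $\mathcal L$ is nonempty and bounded.*

**(i)** *We have $\gamma>0$ and $\alpha^*\triangleq\min\mathcal L=\lambda_{\min}(Z)<\lambda_{\min}(O)$.*

**(ii)** *Let $O=U\operatorname{diag}(d)U^T$ with $U$ orthogonal. For $\alpha<\lambda_{\min}(O)$,*
$$
2\mathcal J(\alpha)=\delta-\alpha\gamma-\sum_i\frac{(U^Tb)_i^2}{d_i-\alpha}.
$$
*On this range $\mathcal J$ is strictly decreasing, with unique root $\alpha^*$. The minimizer of $\mathcal L$ is $-R^{-1/2}(O-\alpha^*I)^{-1}b-R^{-1}c$.*

*Proof.* Put $z=R^{1/2}y+R^{-1/2}c$. Then $2q=\|z\|^2+\gamma$, so $\gamma>0$, and

$$
2(u-\alpha q)=z^T(O-\alpha I)z+2b^Tz+\delta-\alpha\gamma. \tag{2}
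$$

**(i)** The value $\mathcal L(y)$ is the Rayleigh quotient of $Z$ at $(z,\sqrt\gamma)$. Multiples of such vectors are dense, so $\alpha^*=\lambda_{\min}(Z)$. At $\alpha=\alpha^*$, the quadratic (2) is nonnegative and its zero set is nonempty and bounded. Hence $O-\alpha^*I\succ0$.

**(ii)** The minimum of (2) is attained only at $z=-(O-\alpha I)^{-1}b$. This gives the formula for $\mathcal J$, which is strictly decreasing because $\gamma>0$. At $\alpha^*$ the minimum is zero, and its location is the minimizer of $\mathcal L$. ∎

**Remarks.** The two hypotheses are implicit in [10]. They follow from its conclusions $\gamma>0$ and $\min\mathcal L<\lambda_{\min}(O)$, so stating them loses nothing.

## 5. Convergence Analysis of Algorithm 1

Throughout this section, every subproblem met in Step (S2) is solved globally. The proofs are in the **Appendix**.

**Lemma 1.** (Descent Identity) *For any choice of working sets,*

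$$
f(x^t)-f(x^{t+1})=G_{B^t}(x^t)+\frac{\theta\|x^{t+1}-x^t\|^2}{g(x^{t+1})}. \tag{3}
$$

**Remarks.** Discarding the gap gives the sufficient decrease lemma of [10]. Keeping it removes the need for a separate proof of stationarity.

We read the standing boundedness assumption of [10] as $g(x^t)\le\rho$ for a constant $\rho$. If it meant only that each iterate is finite, the claim about expected steps would be false (Example 5).

**Theorem 2.** (Convergence of Algorithm 1) *Suppose that $g(x^t)\le\rho$ for all $t$.*

**(i)** *Under the random strategy,*
$$
\sum_{t\ge0}\mathbb E\|x^{t+1}-x^t\|^2=\sum_{t\ge0}\mathbb E\,\mathcal M(x^t)\le\frac{\rho\Delta}{\theta},\qquad \sum_{t\ge0}\mathbb E\,\mathcal G_k(x^t)\le\binom nk\Delta .
$$
*Hence $\mathbb E\|x^{t+1}-x^t\|\to0$. Both stationarity measures, $\mathcal M(x^t)$ and $\mathcal G_k(x^t)$, tend to zero in expectation and almost surely, and their smallest expectations over $t<T$ are $O(1/T)$.*

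**(ii)** *Under either swapping strategy, $\sum_t\|x^{t+1}-x^t\|^2\le\rho\Delta/\theta$ and $\sum_tG_{B^t}(x^t)\le\Delta$. Hence $\|x^{t+1}-x^t\|\to0$. Under the amended strategy, also $\sum_t\mathcal G_2(x^t)\le\Delta$, so $\mathcal G_2(x^t)\to0$ deterministically.*

**Remarks.** **(i)** The lower bound $\sigma$ is not needed, and the statements about gaps do not need $\rho$ either. **(ii)** Like the proof in [10], the theorem expresses convergence through vanishing measures. The following supplement shows that the iterates themselves have a limit.

**Proposition 1.** *Use the random strategy with $\ell\triangleq k$, or the amended strategy with $\ell\triangleq2$. No bound on the iterates is assumed. The following hold, almost surely in the random case.*

**(i)** *The sequence $x^t$ converges to some $\bar x\in\Omega$.*

**(ii)** *If $\operatorname{supp}x^t=\operatorname{supp}\bar x$ infinitely often, in particular if $\|\bar x\|_0=s$, then $\bar x$ is block-$\ell$ stationary.*

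**(iii)** *Suppose that no pencil $(A_{SS},C_{SS})$ with $1\le|S|\le s$ has an eigenvector with a zero entry. Then $\bar x$ is block-$\ell$ stationary. It is block-$\ell$ optimal if $\theta$ is below a positive threshold depending only on $A,C,s,\ell$.*

## 6. Counterexamples

Multiplying $A$ and $\theta$ by the same positive number does not change the iterates, so each example can be adapted to any $\theta>0$. In Examples 1–3 we have $f(x^0)=0$, and we write $N(y)\triangleq y^TAy+\theta\|y-x^0\|^2$ for the numerator of $F(y,x^0)$. Their iterates are constant, hence bounded and bounded away from zero.

• **Example 1: Block optimality fails.** Take $n=k=2$, $s=\theta=1$, $C=I$, $A=\operatorname{diag}(0,-1)$ and $x^0=e_1$. Then $N(\beta e_1)=(\beta-1)^2$ and $N(\beta e_2)=1$. Every strategy therefore stays at $e_1$, although $f(e_2)=-1$.

• **Example 2: The swapping scores select a blocked pair.** Take $n=3$, $k=2$, $s=\theta=1$, $A=\operatorname{diag}(0,-1,-2)$, $C=\operatorname{diag}(1,\frac13,1)$ and $x^0=e_1$. Since $D_{1,2}=-3<-2=D_{1,3}$, the swapping strategy selects $\{1,2\}$. It stays at $e_1$, as in Example 1. But $N(2e_3)=-3$, so $e_1$ is not block-2 stationary.

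• **Example 3: Swaps fail whatever the scores.** Take $n=3$, $k=s=2$, $\theta=3$, $C=I$ and $x^0=(1,1,0)$. Let $y^TAy=2w(y_3-w)$, where $w=y_1-y_2$. The only swap pairs are $\{1,3\}$ and $\{2,3\}$. On either block, $N(y)=(w+y_3)^2+2y_3^2$, which vanishes only at $x^0$. The algorithm never moves. But $N(2,0,0)=-2$, so $G_{\{1,2\}}(x^0)>0$.

The last two examples use the random strategy with $k=\theta=1$ and $C=I$. Suppose that coordinate $i$ is free to vary, some other coordinate is nonzero, and $b\triangleq x_i-\sum_{j\ne i}A_{ij}x_j>0$. As a function of the new coordinate $u$,
$$F=\frac{au^2-2bu+c}{u^2+r},\qquad a=A_{ii}+1,\quad r>0 .$$
The difference $F-a$ vanishes at $\pm\infty$ and is negative for large positive $u$. Thus $F$ attains a minimum $\alpha<a$, and it does so at

$$
u=\frac{b}{a-\alpha}>0. \tag{4}
$$

• **Example 4: A limit that loses support need not be stationary.** Take $n=3$, $s=2$, $y^TAy=y_2^2-2y_1y_3$ and $x^0=(1,1,0)$. By (4), the first two coordinates stay positive. The third therefore stays zero, and $0\le\alpha\le\frac12$ at every step.

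It follows that $x_1^t$ never decreases, while each update of $x_2^t$ multiplies it by at most $\frac23$. The limit in Proposition 1 is almost surely a positive multiple of $e_1$. It is not block-1 stationary, since $F(e_1+e_3,e_1)=-\frac12<f(e_1)$.

• **Example 5: Finite iterates are not enough.** Take $n=s=4$, $x^0=(1,1,1,0)$ and
$$y^TAy=-3y_1^2+3y_2^2+8y_3^2-2y_3y_4-2y_4^2 .$$
By (4), every subproblem has a minimizer, the first three coordinates stay positive, and the fourth stays nonnegative. Since $\alpha\ge\lambda_{\min}(A)=-3$, the first coordinate never decreases. Thus $1\le g(x^t)<\infty$.

At $(1,1,\varepsilon,0)$ with $0<\varepsilon\le1$, updating coordinate 3 has $a=9$ and $\alpha\le\varepsilon^2/2$, so it gives $u\le\varepsilon/8$. Updating coordinate 4 gives $u>1/\varepsilon$, because
$$F+1=\frac{2+9\varepsilon^2-2\varepsilon u}{2+\varepsilon^2+u^2}$$
is negative at the minimizer. With probability $4^{-t-1}$, the algorithm selects coordinate 3 for the first $t$ steps and then selects coordinate 4. Therefore $\mathbb E\|x^{t+1}-x^t\|\ge8^t/4^{t+1}\to\infty$.

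## 7. Conclusions

The decrease at each iteration equals a stationarity gap plus a weighted squared step. Summing this identity proves the corrected convergence theorem for random and greedy working sets together. The original swapping strategy has vanishing steps but can stall at a point that is not block-2 stationary. Including a pair of largest gap makes all pair gaps vanish.

# Appendix

## A. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* The point $x^{t+1}$ attains the infimum in Definition 1. Hence $G_{B^t}(x^t)=f(x^t)-F(x^{t+1},x^t)$, which is (3). ∎

*Proof of Theorem 2.* Both terms on the right of (3) are nonnegative, and the left side telescopes to at most $\Delta$. On every run, therefore,

$$
\sum_{t\ge0}G_{B^t}(x^t)\le\Delta,\qquad \sum_{t\ge0}\|x^{t+1}-x^t\|^2\le\frac{\rho\Delta}{\theta}. \tag{5}
$$

**(i)** Since $B^t$ is uniform and independent of $x^t$,

$$
\mathbb E\|x^{t+1}-x^t\|^2=\mathbb E\,\mathcal M(x^t),\qquad \mathbb E\,G_{B^t}(x^t)\ge\binom nk^{-1}\mathbb E\,\mathcal G_k(x^t).
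$$

Taking expectations in (5) gives the stated bounds. The terms of a convergent nonnegative series tend to zero, and the least of its first $T$ terms is at most its sum divided by $T$. Together with $(\mathbb E\|x^{t+1}-x^t\|)^2\le\mathbb E\|x^{t+1}-x^t\|^2$, this gives the limits and rates in expectation. The series $\sum_t\mathcal M(x^t)$ and $\sum_t\mathcal G_k(x^t)$ have finite expectation, so they are almost surely finite and their terms vanish.

**(ii)** The first two bounds are (5). Under the amended strategy, $B^t$ contains a pair of largest gap, so $\mathcal G_2(x^t)\le G_{B^t}(x^t)$. ∎

## B. Proof of Proposition 1

We follow the Łojasiewicz finite-length method [1], whose randomized form appears in [8]. The exponent $1/2$ is known for sparse eigenvalue problems [7, 12]. We obtain the inequality we need directly, by Temple's argument [6].

Let $\Lambda$ be the finite set of all eigenvalues of the pencils $(A_{SS},C_{SS})$ with $1\le|S|\le s$, and let $\omega(v)\triangleq\operatorname{dist}(v,\Lambda)$. For $x\in\Omega$ with $g(x)=1$, write
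$$S=\operatorname{supp}x,\qquad v=f(x),\qquad r=(A_{SS}-vC_{SS})x_S .$$
We claim that there are constants $c_1,c>0$, independent of $x$, such that

$$
\mathcal G_\ell(x)\ge c_1\|r\|^2\ge c\,\omega(v). \tag{6}
$$

For the first inequality, choose $i\in S$ with $|r_i|$ largest and put $y=x-\tau r_ie_i$. Both $v$ and $r$ are bounded on $\{g=1\}$. Hence one fixed small $\tau>0$ ensures $0<g(y)\le2$ and $\tau(A_{ii}-vC_{ii}+\theta)\le1$. Then $y\in\Omega_{\{i\}}(x)$, and

$$
g(y)\,[v-F(y,x)]=2\tau r_i^2-\tau^2r_i^2(A_{ii}-vC_{ii}+\theta)\ge\tau r_i^2 .
$$

So we may take $c_1=\tau/(2n)$.

For the second inequality, assume $v\notin\Lambda$. Expand $x_S$ in a $C_{SS}$-orthonormal eigenbasis, with eigenvalues $\mu_j$ and squared coefficients $p_j$. Then $\sum_jp_j=1$ and $\sum_jp_j\mu_j=v$, so $v$ lies between consecutive points $a<b$ of $\Lambda$. Since $\sum_jp_j(\mu_j-a)(\mu_j-b)\ge0$,

$$
\frac{\|r\|^2}{\lambda_{\min}(C)}\ge r^TC_{SS}^{-1}r=\sum_jp_j(\mu_j-v)^2\ge(v-a)(b-v)\ge\frac{b-a}{2}\,\omega(v).
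$$

As $\Lambda$ is finite, this proves (6). By scale invariance, $\mathcal G_\ell(x)\ge c\,\omega(f(x))$ on all of $\Omega$.

**(i)** Put

$$
\eta_t=f(x^t)-f(x^{t+1}),\qquad \omega_t=\omega(f(x^t)),\qquad I_t=\int_{f(x^{t+1})}^{f(x^t)}\omega(v)^{-1/2}\,dv .
$$

Then $\sum_tI_t\le\int_{f^*}^{f(x^0)}\omega(v)^{-1/2}dv<\infty$. On the interval defining $I_t$ we have $\omega\le\omega_t+\eta_t$, so $\eta_t\le I_t\sqrt{\omega_t+\eta_t}$. With $\kappa=\sqrt{1+1/c}$, it follows that

$$
\eta_t\ge c\,\omega_t\quad\Longrightarrow\quad\sqrt{c\,\omega_t}\le\sqrt{\eta_t}\le\kappa I_t. \tag{7}
$$

By (3) and (6), the premise holds whenever $B^t$ contains an $\ell$-block of largest gap. Given $x^t$, this has probability at least $p=\binom nk^{-1}$ under either strategy. Hence $p\,\mathbb E\sqrt{c\,\omega_t}\le\kappa\,\mathbb EI_t$.

Whether or not the premise of (7) holds, $\sqrt{\eta_t}\le\kappa I_t+\sqrt{c\,\omega_t}$. Thus $\sum_t\sqrt{\eta_t}$ has finite expectation and is almost surely finite.

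Write $\|x\|_C=\sqrt{g(x)}$. By (3),
$$\|x^{t+1}-x^t\|_C\le\epsilon_t\|x^{t+1}\|_C,\qquad \epsilon_t=\sqrt{\lambda_{\max}(C)\,\eta_t/\theta},\qquad\sum_t\epsilon_t<\infty .$$
The positive ratios $\|x^t\|_C/\|x^{t+1}\|_C$ lie within $\epsilon_t$ of $1$, so $\|x^t\|_C$ has a finite positive limit. The step lengths are therefore summable, and $x^t\to\bar x\ne0$. A limit of $s$-sparse vectors is $s$-sparse, so $\bar x\in\Omega$.

**(ii)** Let $|B|=\ell$ and $y\in\Omega_B(\bar x)$. Let $y^t$ agree with $y$ on $B$ and with $x^t$ elsewhere, so that $y^t\to y$. Whenever $\operatorname{supp}x^t=\operatorname{supp}\bar x$, we have $\operatorname{supp}y^t=\operatorname{supp}y$. For these $t$, the point $y^t$ lies in $\Omega_B(x^t)$, and
$$f(x^t)-F(y^t,x^t)\le\mathcal G_\ell(x^t).$$
The right side tends to zero by the gap bounds of Appendix A, which do not use $\rho$. Hence $f(\bar x)\le F(y,\bar x)$.

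**(iii)** Some support $S$ occurs infinitely often. Apply the first inequality of (6) to $x^t/\|x^t\|_C$ at those times. In the limit, $(A_{SS}-f(\bar x)C_{SS})\bar x_S=0$ and $\operatorname{supp}\bar x\subseteq S$. The hypothesis forces $\operatorname{supp}\bar x=S$, so (ii) applies.

The hypothesis also makes every eigenspace one-dimensional, since a larger one would contain a nonzero vector with a zero entry. Thus $\bar x$ lies on one of finitely many lines through the origin, and these lines do not depend on $\theta$.

On each such line whose points are not block-$\ell$ optimal, fix $x\neq0$, an $\ell$-block $B$, and $y\in\Omega_B(x)$ with $f(y)<f(x)$. For all sufficiently small $\theta$, the finitely many inequalities $F(y,x)<f(x)$ hold together. By scale invariance, none of these lines then contains a block-$\ell$ stationary point. Hence $\bar x$ is block-$\ell$ optimal. ∎
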